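# The monotonicity threshold of the LASSO equation with an application to derivative-free CG projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LASSO problem can be written as a nonsmooth equation $H^\tau(x)=0$. Sun and Tian solve it by a class of derivative-free conjugate gradient (CG) projection methods, with $\tau$ at most the reciprocal $\tau^*$ of the largest squared column norm of the sensing matrix $A$. Their convergence theory requires monotonicity. We prove that $H^\tau$ is monotone for all data if and only if $\tau\kappa(A)\le4$, for an explicit number $\kappa(A)$. For $\tau=\tau^*$ this holds if $\|A\|$ is at most twice the largest column norm, and it fails if $\|A\|$ exceeds three times that norm. Both constants are optimal, and the general decision problem is coNP-complete. A local form of the criterion is necessary and sufficient for local convergence of the whole class (with a constant bound on its CG term) at a nondegenerate solution. With a halving line search and a small CG term, convergence fails on open sets of data and starting points once an explicit larger threshold is passed. For random $m\times n$ matrices with orthonormal rows and small regularization, the guarantee for the class at $\tau=\tau^*$ has a sharp transition at $n/m=4$.

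**Keywords:** Monotone equations, derivative-free projection method, LASSO problem, step-size threshold, nonconvergence.

## 1 Introduction

Consider the LASSO problem [1]

$$\min_{x\in\mathbb R^n} f(x)+\lambda\|x\|_1,\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has nonzero columns $a_1,\dots,a_n$, and the data are $b\in\mathbb R^m$ and $\lambda>0$. For any $\tau>0$, its solutions are the zeros of the mapping

$$H_i^\tau(x)=\max\{\tau(\nabla_if(x)-\lambda),\ \min\{x_i,\ \tau(\nabla_if(x)+\lambda)\}\},\qquad i=1,\dots,n, \tag{2}$$

used by Wu and Sun [2].

Reformulations of this kind make (1) a common application of derivative-free methods built on the hyperplane projection of Solodov and Svaiter [3]; see, for example, [4]. Sun and Tian [5] unified several such methods through a CG direction containing a free vector. This direction covers those of Zhang, Zhou and Li [6, 7], and a similar form occurs in [8]. Following [2], they apply their class to (2) with

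$$0<\tau\le\tau^*:=1/\ell^2,\qquad \ell:=\max_i\|a_i\|.$$

Their convergence theorem assumes that the mapping is monotone, and this property is not examined in [5] for (2).

The available conditions for monotonicity involve $L=\|A\|^2$ rather than $\ell^2$. Zhao and Li [9] obtained the range $\tau\le4/L$ for the analogous residual of a variational inequality. Xiao, Li, Wen and Zhang [10] use $\tau\le2/L$ for proximal gradient residuals, and the results of Bartz, Dao and Phan [11] cover $\tau<4/L$ for general forward-backward operators. All these conditions are only sufficient. They do not settle the choice $\tau=\tau^*$, which can be as large as $n/L$.

This leads to the following question: *For exactly which $\tau$ is $H^\tau$ monotone, and does the class of [5] still converge when it is not?*

The answer is governed by one geometric quantity. For $S\subseteq\{1,\dots,n\}$ with complement $T$, let $\Pi_S$ be the orthogonal projector onto the range of the column submatrix $A_S$. Put

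$$\kappa_S=\|\Pi_SA_T\|^2,\qquad \kappa(A)=\max_S\kappa_S, \tag{3}$$

with $\kappa_S=0$ if $S$ or $T$ is empty. We show that $H^\tau$ is monotone for all data exactly when $\tau\kappa(A)\le4$. The resulting threshold is strictly larger than $4/L$ for every $A$, yet it can be far below $\tau^*$. At a nondegenerate solution with support $S$, the whole class is locally convergent exactly when $\tau\kappa_S\le4$. Thus the loss of monotonicity produces actual failure of the methods. We are not aware of an earlier necessary and sufficient condition for either property.

Section 2 determines the threshold, gives sharp estimates for it, and settles the complexity of testing it. Section 3 proves the local criterion and two nonconvergence theorems for classical directions. Section 4 treats matrices with orthonormal rows, which are the test matrices of [5]. Section 5 concludes.

## 2 The monotonicity threshold

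Write $F=H^\tau$ and $Q=A^\top A$. Let $P_S$ be the coordinate projector onto $S$. Formula (2) is equivalent to

$$F(x)=x-\mathcal S(\phi(x)),\qquad \phi(x)=x-\tau\nabla f(x)=(I-\tau Q)x+\tau A^\top b,$$

where $\mathcal S(\phi)_i=\operatorname{sign}(\phi_i)\max\{|\phi_i|-\tau\lambda,0\}$. Hence $F$ is Lipschitz continuous. Near a point where $|\phi_i|>\tau\lambda$ on $S$ and $|\phi_i|<\tau\lambda$ on $T$, it is affine with matrix

$$J_S=I-P_S(I-\tau Q)=\begin{pmatrix}\tau Q_{SS}&\tau Q_{ST}\\0&I\end{pmatrix}.$$

**Lemma 2.1** We have $\langle w,J_Sw\rangle\ge0$ for all $w$ if and only if $\tau\kappa_S\le4$.

**Proof** Completing the square gives

$$\langle w,J_Sw\rangle=\|w_T\|^2-\frac\tau4\|\Pi_SA_Tw_T\|^2+\tau\Big\|A_Sw_S+\frac12\Pi_SA_Tw_T\Big\|^2.$$

For each $w_T$, a suitable $w_S$ makes the last term vanish. ∎

**Theorem 2.1** (i) If $\tau\kappa(A)\le4$, then $H^\tau$ is monotone for all $b$ and $\lambda$.

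(ii) If $\tau\kappa(A)>4$, then for every $\lambda$ there is $b$ for which $H^\tau$ is not monotone. If moreover $1/\tau$ is not an eigenvalue of $Q$, then $H^\tau$ is monotone for no $b$.

**Proof** (i) Each component of $\mathcal S$ is a nondecreasing 1-Lipschitz function of one variable. So for any $x,x'$,

$$F(x)-F(x')=\big(I-P(I-\tau Q)\big)(x-x')$$

with a diagonal matrix $P$ whose entries lie in $[0,1]$. Such a $P$ is a convex combination of the $P_S$. The matrix above is therefore a convex combination of the $J_S$, and Lemma 2.1 applies.

(ii) Choose $S$ with $\tau\kappa_S>4$, and choose $\bar x$ with $|\bar x_i|>\tau\lambda$ on $S$ and $\bar x_T=0$. If $b=A\bar x$, then $\phi(\bar x)=\bar x$. If $I-\tau Q$ is invertible, then $\phi$ takes the value $\bar x$ for every $b$. In both cases $F$ is affine with matrix $J_S$ on an open set, so it is not monotone by Lemma 2.1. ∎

**Remark 2.1** We always have $\kappa(A)<L$. Indeed, $\kappa_S\le L$, and equality would give a unit vector $r$ in the range of $A_S$ with $\|A_T^\top r\|^2=L$. This forces $A_S^\top r=0$, which is impossible. At the other extreme, $\kappa(A)=0$ when the columns are orthogonal.

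The next theorem determines $\sqrt{\kappa(A)}$ up to one column norm. Its upper bound is a matrix form of the Shisha–Mond inequality [12].

**Theorem 2.2** If $\mu$ is the least eigenvalue of $Q$, then

$$\|A\|-\ell\le\sqrt{\kappa(A)}\le\|A\|-\sqrt\mu .$$

**Proof** The upper bound is clear if $\mu=0$. Otherwise let $Z=Q_{TT}-Q_{TS}Q_{SS}^{-1}Q_{ST}$, so that $Z^{-1}=(Q^{-1})_{TT}$. Taking the $TT$ block of $Q\preceq(L+\mu)I-L\mu Q^{-1}$ gives

$$A_T^\top\Pi_SA_T=Q_{TT}-Z\preceq(L+\mu)I-L\mu Z^{-1}-Z\preceq(\sqrt L-\sqrt\mu)^2I.$$

For the lower bound, let $v$ be a unit vector with $Qv=Lv$, and put $D=\sum_iv_i^2Q_{ii}$. Then $0<D\le\ell^2\le L$. For every $S$ and every real $\theta$,

$$2\theta\langle AP_Sv,AP_Tv\rangle-\theta^2\|AP_Sv\|^2\le\|\Pi_SAP_Tv\|^2\le\kappa(A)\|P_Tv\|^2. \tag{4}$$

Place each index in $S$ independently with probability $\pi=\sqrt D/(\sqrt L+\sqrt D)$. Then $\mathbb E\|P_Tv\|^2=1-\pi$, and

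$$\mathbb E\langle AP_Sv,AP_Tv\rangle=\pi(1-\pi)(L-D),\qquad \mathbb E\|AP_Sv\|^2=\pi^2(L-D)+\pi D=\pi\sqrt{DL}.$$

Taking expectations in (4) with $\theta=(1-\pi)(L-D)/\sqrt{DL}$ yields

$$\kappa(A)\ge\frac{\pi(1-\pi)(L-D)^2}{\sqrt{DL}}=(\sqrt L-\sqrt D)^2\ge(\|A\|-\ell)^2.\qquad∎$$

**Corollary 2.1** The mapping $H^{\tau^*}$ is monotone for all data if $\|A\|\le2\ell$. It is not monotone for all data in either of the following cases:

(i) $\|A\|>3\ell$;

(ii) the columns have equal norms and $n>5m$.

None of the constants $2$, $3$ and $5$ can be improved.

**Proof** Scale $A$ so that $\ell=\tau^*=1$. The first assertion and case (i) follow from Theorems 2.1 and 2.2. In case (ii), since $Q$ has rank at most $m$,

$$\frac1n\sum_i\kappa_{\{i\}}=\frac1n\sum_{i\ne j}Q_{ij}^2\ge\frac{(\operatorname{tr}Q)^2}{mn}-1=\frac nm-1>4. \tag{5}$$

For the constant $2$, take $A=(1,1,1,1,\epsilon,\epsilon)$ with small $\epsilon>0$. Then $\|A\|^2=4+2\epsilon^2$ and $\kappa_{\{6\}}=4+\epsilon^2$.

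For the constant $3$, fix $R\in(1,3)$ and take $Q=(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^\top$ with $\epsilon=(R^2-1)/(n-1)$. Then $\|A\|=R$, and $\sqrt{\kappa(A)}\le R-\sqrt{1-\epsilon}<2$ for large $n$.

For the constant $5$, five copies of $I_m$ placed side by side give $\kappa(A)=4$. ∎

Between the constants $2$ and $3$, no efficient test can be expected.

**Theorem 2.3** It is coNP-complete to decide, for a rational matrix $A$, whether $H^{\tau^*}$ is monotone for all data.

**Proof** A set $S$ for which $J_S+J_S^\top$ is not positive semidefinite certifies a negative answer in polynomial time.

For hardness we use the NP-complete problem PARTITION [13]: given positive integers $k_1,\dots,k_p$ with sum $N$, decide whether some subset has sum $N/2$. We may assume $N\ge5$ and $k_i\le N/2$. Let $\omega_i=12k_i/N$ for $i\le p$, and append five weights equal to $36/5$. The total weight is $48$. In a positive instance some subset has weight $6$. In a negative instance every subset weight differs from $6$ by at least $6/N$.

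Let $A_0$ be the identity matrix with one extra row $w^\top$, so that $A_0^\top A_0=I+ww^\top$. For this matrix,

$$\kappa_S=\frac{ss'}{1+s},\qquad s=\|w_S\|^2,\quad s'=\|w_T\|^2.$$

If $w_i^2=\omega_i$ for all $i$, then $\kappa_S=36-(s-6)^2/(1+s)$. So $\kappa(A_0)=36$ in a positive instance, and $\kappa(A_0)<36-0.7/N^2$ in a negative one.

Now take instead rational $w_i$ of polynomial length with $w_i^2\le\omega_i$ and $\sum_i(\omega_i-w_i^2)\le1/(500N^2)$. The partial derivatives of $ss'/(1+s)$ are at most $48$ in the relevant range, so each $\kappa_S$ changes by less than $0.1/N^2$. Set $A=\operatorname{diag}(A_0,\ell)$ with $\ell=3-1/(50N^2)$. Its last column is the longest, $\kappa(A)=\kappa(A_0)$, and

$$36-0.5/N^2<4\ell^2<36-0.4/N^2.$$

Hence $\tau^*\kappa(A)>4$ exactly for the positive instances. ∎

## 3 Convergence analysis

We recall the class of [5] on $\mathbb R^n$, with a constant bound on the CG term. This is the case $r=0$ there, for which [5] proves its convergence rates.

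**Algorithm 3.1** Fix $C,\sigma,\beta>0$, $\rho\in(0,1)$, $\gamma\in(0,2)$ and $x_0\in\mathbb R^n$. For $k=0,1,\dots$ perform the following steps, stopping if $F(x_k)=0$ or $F(z_k)=0$.

**Step 1.** Put $d_0=-F(x_0)$. For $k\ge1$, choose a scalar $\beta_k$ and a vector $v_k$ with $\langle F(x_k),v_k\rangle\ne0$ such that

$$\frac{|\beta_k|\,\|d_{k-1}\|\,\|v_k\|}{|\langle F(x_k),v_k\rangle|}\le C, \tag{6}$$

and put

$$d_k=-F(x_k)+\beta_k\Big(d_{k-1}-\frac{\langle F(x_k),d_{k-1}\rangle}{\langle F(x_k),v_k\rangle}v_k\Big). \tag{7}$$

**Step 2.** Put $z_k=x_k+\alpha d_k$ for the first $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ satisfying

$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\min\{1,\|F(x_k+\alpha d_k)\|\}\|d_k\|^2. \tag{8}$$

**Step 3.** Put

$$x_{k+1}=x_k-\gamma\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k).$$

A *run* is a sequence produced in this way. A run that stops is regarded as converging to the zero it has found. Every run satisfies $\langle F(x_k),d_k\rangle=-\|F(x_k)\|^2$ and $\|d_k\|\le(1+2C)\|F(x_k)\|$.

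We call a run *standard* if each $v_k$ equals $F(x_k)$ or $F(x_k)-F(x_{k-1})$. These choices give the modified Fletcher–Reeves and Polak–Ribière–Polyak forms of [6, 7]. They also include the plain direction $d_k=-F(x_k)$.

**Lemma 3.1** ([5, Lemma 3.3 and Theorem 3.1]) Suppose that $F:\mathbb R^n\to\mathbb R^n$ is monotone, Lipschitz continuous and has a zero. Then every run converges to a zero, and the distance from $x_k$ to each zero is nonincreasing.

A solution $x^*$ of (1) with support $S$ is *nondegenerate* if $A_S$ has full column rank and $|\nabla_jf(x^*)|<\lambda$ for all $j\in T$. In that case

$$F(x^*+e)=Je\quad\text{for small }e,\qquad J:=J_S. \tag{9}$$

Since $J$ is invertible and the solution set is convex, $x^*$ is the only solution. We say that a run *cycles* if $x_{k+1}-x^*=-(x_k-x^*)\ne0$ for all $k\ge1$.

**Remark 3.1** Under (9), multiply the error $e=x-x^*$ and the direction $d$ by $\epsilon>0$. Steps 1 and 3 commute with this scaling. The left side of (8) becomes $-\epsilon^2\langle J(e+\alpha d),d\rangle$, and the right side is nonnegative and $O(\epsilon^3)$. So for small $\epsilon$, a step is accepted if $-\langle J(e+\alpha d),d\rangle>0$ and rejected if this number is negative. A cycling run involves only finitely many different tests. It therefore suffices to construct one for the linear map $J$ with these strict sign tests. Scaling then gives cycling runs arbitrarily close to $x^*$.

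**Theorem 3.1** Let $x^*$ be a nondegenerate solution with support $S$.

(i) If $\tau\kappa_S\le4$, then for every choice of parameters, all runs that start close enough to $x^*$ converge to $x^*$.

(ii) If $\tau\kappa_S>4$, then for every $\sigma$, every $\gamma$ and every sufficiently large $\beta$, there are $\rho$ and $C$ for which cycling runs start arbitrarily close to $x^*$.

**Proof** (i) The map $x\mapsto J(x-x^*)$ is monotone by Lemma 2.1, so Lemma 3.1 applies to it. All iterates and trial points of a run for this map lie within distance

$$\big(1+\beta(1+2C)\|J\|\big)\|x_0-x^*\|$$

of $x^*$. For $x_0$ close to $x^*$, its runs therefore coincide with the runs for $F$.

(ii) Put $\Gamma=\tau\kappa_S$ and $W=\tau Q_{SS}$. Choose a unit vector $u\in\mathbb R^T$ with $\|\Pi_SA_Tu\|^2=\kappa_S$, and let $p=\tau Q_{ST}u$. Then $p^\top W^{-1}p=\Gamma$. Let $\theta_+\in(1/2,1)$ be the larger root of $\theta(1-\theta)\Gamma=1$. For $\theta\in[1/2,\theta_+)$, define

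$$w=(-\theta W^{-1}p,\ u),\qquad e=Jw=((1-\theta)p,\ u),\qquad g=Je=((1-\theta)Wp+p,\ u).$$

Since $W\succ0$, direct multiplication gives

$$\langle e,w\rangle=1-\theta(1-\theta)\Gamma<0,\qquad \langle g,w\rangle\le1-\theta\Gamma<-1,\qquad\langle g,e\rangle\ge1,\qquad\langle g,Jg\rangle\ge1.$$

Set

$$t=\Big(\frac2\gamma-1\Big)\frac{\|e\|^2}{|\langle e,w\rangle|},\qquad \beta=\frac{\langle g,e-tw\rangle}{\|g\|^2},\qquad d=\frac{tw-e}{\beta}.$$

As $\theta\uparrow\theta_+$, the vector $g$ stays bounded and $\beta\to\infty$. By continuity, every sufficiently large $\beta$ arises in this way, and it satisfies $\beta\langle g,Jg\rangle>\|g\|^2$. Fix such a $\beta$.

We have $\langle g,d\rangle=-\|g\|^2$. The trial point $z=e+\beta d=tw$ satisfies

$$Jz=te,\qquad \langle Jz,e-z\rangle=\frac{2t}\gamma\|e\|^2>0.$$

So the step $\beta$ is accepted, and Step 3 sends $e$ to $-e$. In the same way, the direction $-d$ sends $-e$ to $e$.

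Next we arrange that the first iteration, whose direction is prescribed, lands on $e$. For $e_0$ near $e$ and $d_0=-Je_0$, the step $\beta$ is rejected because $\|g\|^2-\beta\langle g,Jg\rangle<0$. If $\rho$ is small, the step $\beta\rho$ is accepted. The next error is a smooth function of $(\beta\rho,e_0)$ near $(0,e)$, and it equals $e_0$ when $\beta\rho=0$. By the implicit function theorem, for small $\rho$ there is $e_0$ near $e$ whose successor is $e$.

It remains to check that $e_k=(-1)^{k-1}e$ and $d_k=(-1)^{k-1}d$, $k\ge1$, are allowed by Step 1. Take $\beta_k=1$ and $v_k=d_{k-1}-d_k-Je_k$. Then $\langle Je_k,v_k\rangle=\langle Je_k,d_{k-1}\rangle$. This number equals $\|g\|^2$ for $k\ge2$, and it is close to $-\|g\|^2$ for $k=1$. Thus (7) holds. The left side of (6) takes at most two values, and we let $C$ be the larger. Remark 3.1 finishes the argument. ∎

Part (ii) uses the freedom in $v_k$. The next lemma shows how cycles occur without it.

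**Lemma 3.2** Let $x^*$ be nondegenerate, and let $y,u$ be orthonormal vectors with

$$Jy=\eta y,\qquad Ju=cy+u,\qquad\eta>0.$$

Put $\alpha=1/(1+\eta)$. Suppose that a nonzero $e\in\operatorname{span}\{y,u\}$ satisfies

$$\gamma\alpha\langle e,Je\rangle=2\|e\|^2, \tag{10}$$

and that one of the following holds:

(i) $\beta=\alpha$;

(ii) $\alpha$ is the first number $\beta\rho^j$ below $1$, and $\langle Je,J^2e\rangle>\|Je\|^2$.

Then for small $\epsilon>0$, every standard run from $x^*+\epsilon e$ cycles, whatever the $\beta_k$ are.

**Proof** On the plane, the Cayley–Hamilton theorem gives $J(I-\alpha J)=\eta\alpha I$. With $d=-Je$ we obtain $J(e+\alpha d)=\eta\alpha e$, so $\alpha$ is accepted by (10). In case (ii), every earlier step $\alpha'\ge1$ is rejected, since $\|Je\|^2-\alpha'\langle Je,J^2e\rangle<0$. The new error is

$$\Big(1-\gamma\alpha\frac{\langle e,Je\rangle}{\|e\|^2}\Big)e=-e.$$

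Now $d_0$, $F(x_1)$ and $v_1$ are parallel. The bracket in (7) vanishes, so $d_1=-F(x_1)$, and the argument repeats. ∎

It follows that no tuning of the parameters makes $\tau^*$ a safe choice.

**Theorem 3.2** For every $\beta,\rho,\sigma,\gamma$ and $\lambda$, there is an instance of (1) with a nondegenerate solution $x^*$ and the following property. With $\tau=\tau^*$, there are points arbitrarily close to $x^*$ from which every standard run cycles.

**Proof** Let $\alpha$ be the first number $\beta\rho^j$ below $1$, and put $\eta=1/\alpha-1$. Choose an integer $p>\max\{\eta,1\}$. Take unit vectors $a_1,\dots,a_p$ with mutual inner products $(\eta-1)/(p-1)$. They exist and are independent, because their Gram matrix has eigenvalues $\eta$ and $(p-\eta)/(p-1)$. Append $N$ columns equal to $\frac1{2p}\sum_{i\le p}a_i$. Then $\tau^*=1$.

Let $S=\{1,\dots,p\}$, $x^*=\mathbf 1_S$ and $b=Ax^*+\frac\lambda\eta\sum_{i\le p}a_i$. Then $-\nabla_if(x^*)$ equals $\lambda$ on $S$ and $\lambda/2$ on $T$, so $x^*$ is a nondegenerate solution. The vectors $y=\mathbf 1_S/\sqrt p$ and $u=\mathbf 1_T/\sqrt N$ are as in Lemma 3.2, with $c=\frac\eta2\sqrt{N/p}$.

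For $e=ty+u$, the quotient $\langle e,Je\rangle/\|e\|^2$ equals $1$ at $t=0$ and $(1+\eta+c)/2$ at $t=1$. For large $N$, therefore, $c>1$ and (10) holds for some $t\in[0,1]$. Finally,

$$\langle Je,J^2e\rangle-\|Je\|^2=\eta(\eta t+c)\big((\eta-1)t+c\big)>0,$$

so Lemma 3.2(ii) applies. ∎

**Example 3.1** Take the values $\beta=1$, $\rho=0.35$, $\sigma=0.01$, $\gamma=1.9$ used in [5]. Let $A\in\mathbb R^{2\times10}$ have columns

$$a_{1,2}=\big(\sqrt{13/14},\ \pm\sqrt{1/14}\big)^\top,\qquad a_3=\dots=a_{10}=\tfrac{15}{19}\big(\sqrt{14/13},\ 0\big)^\top.$$

Put $x^*=(1,1,0,\dots,0)^\top$ and $b=Ax^*+\lambda(\sqrt{14/13},0)^\top$. Here $\tau^*=1$, $\eta=13/7$, $\alpha=0.35$ and $c=60/19$. For $e=(2,2,1,\dots,1)^\top$ we have $\langle e,Je\rangle/\|e\|^2=400/133=2/(\gamma\alpha)$. For small $\epsilon$, every standard run from $x^*+\epsilon e$ alternates between the two points $x^*\pm\epsilon e$.

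These cycles need special starting points. We now show that failure also occurs on open sets, and that the limiting error does not shrink as $x_0$ approaches $x^*$.

**Theorem 3.3** Let $\tau=\tau^*$, $\beta=1$ and $\rho=1/2$. Fix $\sigma,\gamma,\lambda$, and put $c_0=8/\gamma-2$. Suppose that $a_1$ is a longest column, that $a_j\ne\pm a_1$ for $j>1$, and that

$$\tau^*\kappa_{\{1\}}>c_0^2. \tag{11}$$

Then there are $C_0>0$, a nonempty open set $\mathcal B\subset\mathbb R^m$ and a nonempty open cone $\mathcal K\subset\mathbb R^n$ with the following property. For each $b\in\mathcal B$, problem (1) has a nondegenerate solution $x^*$ with support $\{1\}$. Every run with $v_k=F(x_k)$, $C\le C_0$, $x_0-x^*\in\mathcal K$ and $\|x_0-x^*\|\le\gamma\|x^*\|/8$ satisfies

$$\liminf_{k\to\infty}\|x_k-x^*\|\ge\frac\gamma8\|x^*\|.$$

**Proof** *Step 1: reduction to a plane.* Let $y$ be the first coordinate vector and $\nu=\tau Qy-y$. Then $\nu_1=0$, $|\nu_j|<1$ and $\|\nu\|^2=\tau\kappa_{\{1\}}$. Since $\|\nu\|>c_0>2$, we have $n\ge3$.

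At $x=0$ and $b=\tau\lambda a_1$ we have $\phi=\tau\lambda(y+\nu)$. For nearby $(x,b)$, therefore, $\phi_1>0$ and $|\phi_j|<\tau\lambda$ for $j>1$. Moreover,

$$\phi_1=\tau\lambda+\chi-\langle\nu,x\rangle,\qquad \chi:=\tau\langle a_1,b\rangle-\tau\lambda.$$

Let $\mathcal B$ consist of the $b$ with $\chi>0$ in a small open ball about $\tau\lambda a_1$. Then $x^*=\chi y$ is a nondegenerate solution, and

$$F(x^*+e)=e+\min\{\langle\nu,e\rangle,\chi\}\,y \tag{12}$$

on a neighborhood of the origin that does not depend on $b$. All points used below have norm $O(\chi)$. So (12) is valid for them once the ball is small enough.

Fix a unit vector $u\perp y$ with $c=\langle\nu,u\rangle>0$. By (12), a run with $v_k=F(x_k)$ that starts in $x^*+\operatorname{span}\{y,u\}$ stays there. In the coordinates $(y,u)$, write the current error as $q(t,1)$ with $q\ne0$. Put

$$\zeta=cq/\chi,\qquad \delta=\begin{cases}1-1/\zeta,&\zeta>1,\\0,&\zeta\le1.\end{cases}$$

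Then $F(x)=qg$ with $g=(t+c-c\delta,\ 1)$. The direction has the form $d=-qp$, where $p=g+\omega(-1,g_1)$ for a scalar $\omega$.

*Step 2: one iteration.* Let $0<|\zeta|\le3/2$, and let $(c,t,\delta,\omega)$ lie in a small box $U$ about $(c_0,1,0,0)$. For $\alpha\in\{1,1/2\}$, the $\zeta$-coordinate of $x+\alpha d$ is $\zeta(1-\alpha-\alpha\omega g_1)$, which is at most $1$. At these trial points $F$ thus acts on the error as $J=\begin{pmatrix}1&c\\0&1\end{pmatrix}$, and

$$-\langle F(x+\alpha d),d\rangle=q^2\langle J((t,1)-\alpha p),p\rangle.$$

At the center of $U$, the inner product on the right is $-c_0(1+c_0)$ for $\alpha=1$, and it is $(2+c_0)/2$ for $\alpha=1/2$. The right side of (8) is $O(|q|^3)$. Hence, for small $U$ and small $\chi$, the accepted step is $1/2$.

With $h=J(2(t,1)-p)$, the next error is

$$q\Big[(t,1)-\frac\gamma2\frac{\langle h,p\rangle}{\|h\|^2}h\Big]=:-Mq\,(t^+,1),\qquad\text{so that}\quad\zeta^+=-M\zeta.$$

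Here $M$ and $t^+$ are smooth functions of $(c,t,\delta,\omega)$, and $M=1$ at the center of $U$. For $\omega=0$ we have $h=(s,1)$ with $s=t+c\delta$, and

$$M=\frac\gamma2\Big(1+(1-2\delta)\frac{cs}{1+s^2}\Big)-1.$$

In particular, $\partial M/\partial\delta=\gamma-4<-2$ at the center. For $\delta=\omega=0$ we have $t^+=t$ and $M=1+E$, where

$$E=E(c,t)=\frac\gamma2\Big(1+\frac{ct}{1+t^2}\Big)-2.$$

After shrinking $U$, there is consequently a constant $K\ge1$ such that

$$\tfrac34\le M\le1+E-2\delta+K|\omega|,\qquad M\ge1+E-K|\omega|\ \text{ if }\delta=0, \tag{13}$$

$$|t^+-t|\le K(\delta+|\omega|),\qquad|\omega^+|\le CK(\delta+\delta^++|\omega|). \tag{14}$$

To see the last bound, note that for $v_k=F(x_k)$ the bracket in (7) is the component of $d_{k-1}$ orthogonal to $F(x_k)$. By (6), $|\omega^+|$ is at most $C$ times the sine of the angle between $p$ and $g^+$. Since $\|g^+\|\ge1$, this sine is at most

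$$\|p-g^+\|\le|\omega|\,\|g\|+|t^+-t|+c(\delta+\delta^+).$$

*Step 3: an invariant region.* For $c_1>c_0$, let

$$\mathcal E=\{(c,t):\ c_0<c<c_1,\ t>0,\ E(c,t)>0\}.$$

The maximum of $E(c,\cdot)$ is $E(c,1)=\gamma(c-c_0)/4$, and $\partial_tE(c,1)=0$. So $\mathcal E$ is nonempty and open, and it shrinks to the point $(c_0,1)$ as $c_1\downarrow c_0$. Choose $c_1<\min\{\|\nu\|,8/\gamma\}$ so close to $c_0$ that, for all $(c,t)\in\mathcal E$:

- $t\ge0.9$ and $E\le1/(12K)$;
- $(c,t,\delta,\omega)\in U$ whenever $0\le\delta\le5E$ and $|\omega|\le E$;
- $|\partial_tE(c,t')|\le1/(60K)$ whenever $|t'-t|\le6KE$.

Let $C_0=1/(24K^2)$. We claim that each iteration preserves the conditions

$$(c,t)\in\mathcal E,\qquad|\omega|\le\frac E{2K},\qquad-1-2E\le\zeta\le1+5E,\qquad\zeta\ne0. \tag{15}$$

Assume (15). Then $|\zeta|\le3/2$ and $\delta\le5E$, so Step 2 applies. By (14), $|t^+-t|\le6KE$. Hence $t^+>0$ and $E^+\ge0.9E>0$. By (13), $3/4\le M\le1+1.5E-2\delta$.

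If $\zeta<0$, then

$$0<\zeta^+\le(1+1.5E)(1+2E)\le1+4E\le1+5E^+.$$

If $\zeta>0$, then $\zeta\le1/(1-\delta)$, and

$$0<-\zeta^+\le\frac{1+1.5E-2\delta}{1-\delta}\le1+1.5E\le1+2E^+.$$

In both cases $\delta^+\le5E^+$. Thus (14) gives

$$|\omega^+|\le CK(5.5E+5E^+)\le12CKE^+\le\frac{E^+}{2K},$$

which proves the claim.

*Step 4: the lower bound.* Define

$$\mathcal K=\{q(ty+u):\ q>0,\ u\perp y,\ \|u\|=1,\ (\langle\nu,u\rangle,t)\in\mathcal E\}.$$

This is an open cone. It is nonempty because $n\ge3$ and $c_1<\|\nu\|$. A starting point as in the theorem has $\omega_0=0$ and $0<\zeta_0<1$, so (15) holds throughout its run.

Suppose that $\zeta_k\le1$ for all $k$. Then (14) gives $\omega_k=0$ and $t_k=t_0$ for all $k$. Hence $|\zeta_k|=(1+E)^k\zeta_0\to\infty$, contrary to (15). So some $\zeta_k$ exceeds $1$.

By (13), $|\zeta^+|\ge3/4$ whenever $\zeta>1$, and $|\zeta^+|\ge|\zeta|$ whenever $\zeta\le1$. Thus $|\zeta_k|\ge3/4$ for all large $k$. Since $\sqrt{1+t_k^2}>4/3$, for those $k$ we get

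$$\|x_k-x^*\|=\frac\chi c|\zeta_k|\sqrt{1+t_k^2}\ge\frac\chi c\ge\frac\gamma8\|x^*\|.\qquad∎$$

**Remark 3.2** Theorem 3.3 covers the plain direction $d_k=-F(x_k)$. It also applies to large families of matrices. Suppose that the columns have equal norms and are distinct up to sign. By (5), condition (11) holds after reordering the columns whenever $n/m>1+c_0^2$. For $\gamma=1.9$ this includes **every** such matrix with $n\ge6m$. For the unrelaxed method $\gamma=1$, it includes every such matrix with $n>37m$.

**Remark 3.3** A change of inner product removes the obstruction, by an inequality going back to He [14]. Put $w=x-x'$ and $h=F(x)-F(x')$. Firm nonexpansiveness of $\mathcal S$ gives $\langle w-h,\ h-\tau Qw\rangle\ge0$, that is,

$$\langle h,(I+\tau Q)w\rangle\ge\|h\|^2+\tau\|Aw\|^2.$$

So for every $\tau>0$, the mapping $H^\tau$ is monotone in the inner product defined by $I+\tau Q$. By Lemma 3.1, Algorithm 3.1 converges if all its inner products and norms are taken in this metric.

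## 4 Sensing matrices with orthonormal rows

The experiments in [5] use a Gaussian matrix whose rows have been orthonormalized. When $AA^\top=I$, the threshold has a closed form, and standard runs cycle as soon as the local criterion fails. For $S\ne\emptyset$, let $s_S$ be the least nonzero eigenvalue of $Q_{SS}$.

**Theorem 4.1** Suppose that $AA^\top=I$. Then $\kappa_S=1-s_S$ for all $S\ne\emptyset$. Moreover, let $x^*\ne0$ be a nondegenerate solution with support $S$.

(i) If $\tau\kappa_S>4$, there is $\gamma_0<2$ with the following property. For $\beta=1/(1+\tau s_S)$, any $\gamma\in[\gamma_0,2)$ and any $\rho,\sigma,C$, there are points arbitrarily close to $x^*$ from which every standard run cycles.

(ii) If $\tau=\tau^*>5$, then the hypothesis of (i) holds for every such $x^*$.

**Proof** The formula for $\kappa_S$ follows from $\Pi_SA_TA_T^\top\Pi_S=\Pi_S-A_SA_S^\top$.

(i) Write $s=s_S\in(0,1)$, and let $y$ be a corresponding unit eigenvector of $Q_{SS}$. Since $Q^2=Q$, we have $Q_{ST}Q_{TS}=Q_{SS}-Q_{SS}^2$. Hence $u=Q_{TS}y/\sqrt{s(1-s)}$ is a unit vector, and $Q_{ST}u=\sqrt{s(1-s)}\,y$. Extended by zeros, $y$ and $u$ are as in Lemma 3.2, with

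$$\eta=\tau s,\qquad c^2=\tau^2s(1-s)=\eta\,\tau\kappa_S>4\eta.$$

On their span, $\langle e,Je\rangle/\|e\|^2$ takes every value between $1$ and

$$\Lambda=\tfrac12\Big(1+\eta+\sqrt{(1-\eta)^2+c^2}\Big)>1+\eta.$$

So (10) is solvable for every $\gamma\in[\gamma_0,2)$, where $\gamma_0=2(1+\eta)/\Lambda$. Now apply Lemma 3.2(i).

(ii) Since $Q_{SS}\succ0$, we have $s_S\le\min_{i\in S}Q_{ii}\le1/\tau^*$. Hence $\tau^*\kappa_S\ge\tau^*-1>4$. ∎

For the random matrices of [5], the critical ratio $n/m$ can be found exactly.

**Theorem 4.2** Let $\tau=\tau^*$.

(i) If $AA^\top=I$ and $n\le4m$, then for all data every run converges to a solution.

(ii) Let $A$ be obtained by orthonormalizing the rows of an $m\times n$ standard Gaussian matrix $G$. Let $m\to\infty$ with $n/m\to\theta\in(4,\infty)$. With probability tending to one, $A$ has the following property. For almost every $b$ and all sufficiently small $\lambda>0$, the solution is nondegenerate and its support satisfies $\tau^*\kappa_S>4$. In particular, the cycles of Theorem 4.1(i) exist.

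**Proof** (i) Since $\operatorname{tr}Q=m$, we have $\tau^*\le n/m\le4$. Also $\kappa(A)\le1$. Apply Theorem 2.1 and Lemma 3.1.

(ii) The matrix $Q$ is a uniformly distributed orthogonal projector of rank $m$. By [15, Lemma 2.2], for every $\epsilon>0$,

$$\Pr\{Q_{ii}\ge(1+\epsilon)m/n\}\le\exp\big(-\tfrac m2(\epsilon-\ln(1+\epsilon))\big).$$

A union bound, together with $\tau^*\le n/m$, shows that $\tau^*\to\theta$ in probability.

Next, for a fixed set $S$ of size $k\le\min\{m,n-m\}$, the block $Q_{SS}$ has a multivariate beta distribution. Its eigenvalues have density proportional to

$$\prod_is_i^{(m-k-1)/2}(1-s_i)^{(n-m-k-1)/2}\prod_{i<j}|s_i-s_j|$$

on $(0,1)^k$ [16, Section 3.3]. For $k=m-1$ the powers of $s_i$ disappear. The usual substitution $1-s_i=(1-t)(1-s_i')$ then gives

$$\Pr\{s_S>t\}=(1-t)^{(m-1)(n-m)/2}.$$

For $t=4/(m-1)<1$ and $n\ge4m$, this is at most $e^{-3n/2}$. There are at most $2^n$ sets, and almost surely any $m$ columns are independent. By a union bound and eigenvalue interlacing, with probability tending to one,

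$$\kappa_S\ge1-\frac4{m-1}\qquad\text{for all }S\text{ with }|S|=m.$$

Since $\theta>4$, with probability tending to one all these sets satisfy $\tau^*\kappa_S>4$.

It remains to identify the support. Almost surely, each vertex of the polytope $\{r:\|A^\top r\|_\infty\le1\}$ has exactly $m$ active constraints. This is clear for $G$, whose columns are independent and have densities, and it is preserved under left multiplication by an invertible matrix.

Almost every $b$ lies in the interior of the normal cone at some vertex $r_0$. If $S$ is the active set of $r_0$, this means that $A_S^{-1}b$ has no zero entries and has the signs of $A_S^\top r_0$. For small $\lambda$, the vector defined by $x_S^*=A_S^{-1}(b-\lambda r_0)$ and $x_T^*=0$ has the same signs on $S$. It satisfies $\nabla f(x^*)=-\lambda A^\top r_0$. Thus $x^*$ is a nondegenerate solution with $|S|=m$. ∎

**Remark 4.1** The computations reported in [5] have $n=2m$, so they lie in the safe range of Theorem 4.2(i). Our negative results concern particular starting points or open cones of them. They assert nothing about the initialization $x_0=A^\top b$, or about the Perry-type choice of $v_k$ tested in [5].

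## 5 Conclusion

The LASSO equation is monotone for all data exactly when $\tau\kappa(A)\le4$. At a nondegenerate solution, Algorithm 3.1 is locally convergent for all parameters and free vectors exactly when $\tau\kappa_S\le4$. The column-norm rule $\tau\le\tau^*$ guarantees neither property. It is safe for matrices with orthonormal rows and $n\le4m$, and this ratio is sharp for random matrices. For arbitrary matrices, the guarantee is restored by taking $\tau\le4/(\|A\|-\sqrt\mu)^2$, or by using the inner product of Remark 3.3.
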